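\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pspace}{\textsc{PSPACE}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathtt{L}}
\newcommand{\sm}{\mathtt{s}}
\newcommand{\Full}{\mathrm{Full}}
\newcommand{\Flip}{\mathrm{Flip}}
\newcommand{\Init}{\mathrm{Init}}
\newcommand{\Fin}{\mathrm{Fin}}
\newcommand{\Rest}{\mathrm{Rest}}

\title{Motion planning for discs of two sizes\\ is PSPACE-hard at any separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motion planning for unlabeled unit discs in a simple polygon takes polynomial time if the start and target positions are at least $4$ apart. We ask whether some larger separation does the same for discs of two sizes. We prove that there are fixed radii $r<1$, arbitrarily close to $1$, for which the problem with discs of radii $r$ and $1$ is \pspace-hard in a simple polygon, however large a distance is required between any two start or target positions. The positions may lie close to the boundary of the polygon.
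\end{abstract}

\section{Introduction}
In multi-robot motion planning, several robots share a workspace and must reach prescribed positions without colliding. The usual hardness proofs begin with a crowded configuration, in which a robot can move only after its neighbors have made room. The usual algorithms exclude such configurations by assuming that the start and target positions are well separated. Together, these results suggest that the problem is hard only when the input is crowded.

We test this explanation on the $k$-color Disc-Robot Motion Planning problem, $k$-DRMP, of Brocken et al.~\cite{brocken}. Its robots are discs of $k$ different radii, and discs of equal radius are interchangeable. For $k=1$ and simple polygons, separation does make the problem easy. We show that for $k=2$ no amount of separation helps, even when the two radii are almost equal.

\subparagraph{Related work.}
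Adler et al.~\cite{adler} consider unlabeled unit discs in a simple polygon, with all start and target positions at least $4$ apart. They show that a solution exists whenever every component of the free space has as many starts as targets, and they find it in polynomial time. Banyassady et al.~\cite{banyassady} determine the exact separation needed for this guarantee. Positive results for domains with holes, or for labeled discs, also require room between the positions and the obstacles~\cite{solovey,farhana}.

On the negative side, Spirakis and Yap~\cite{spirakis} prove strong NP-hardness for discs of different radii in a simple polygon. Brocken et al.~\cite{brocken} prove \pspace-hardness for the radii $1/2$ and $1$, and Abrahamsen et al.~\cite{abrahamsen} strengthen this to unit discs. Both of these reductions use polygons with holes and tightly packed start configurations. The latter paper also proves \pspace-hardness for tightly packed squares in a simple polygon.

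\subparagraph{Contribution.}
We prove that $2$-DRMP is \pspace-hard in a simple polygon, for suitable fixed radii $r<1$ and $1$, under any prescribed separation $\Delta$. The radius $r$ does not depend on $\Delta$ and can be arbitrarily close to $1$. Thus the hardness for discs needs neither holes nor a crowded input, and the algorithm of Adler et al.\ has no extension to two radii unless $\mathrm{P}=\pspace$.

A separated input cannot contain preassembled gadgets, so our instances make the solver assemble them. One large disc, the \emph{piston}, has to drive all small discs through a narrow door. The last of them fits only after the discs behind the door have carried out a computation, and during this computation the discs involved cannot get back out.

Three ingredients have precedents. Encoding arithmetic by disc sizes goes back to~\cite{spirakis}. Our cells play a role similar to the reference centers of~\cite{abrahamsen}. The amplification of small displacements at corners appears in the gadgets of~\cite{brocken}.

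Section~\ref{sec:prelim} defines the problem and derives an arithmetic puzzle from the toggles of Demaine, Hendrickson and Lynch~\cite{dhl}. Section~\ref{sec:gadgets} describes the gadgets, Section~\ref{sec:correct} proves their properties, and Section~\ref{sec:main} completes the reduction.

\section{Problem statement and preliminaries}\label{sec:prelim}
Let $P$ be a polygon with rational vertices. A \emph{configuration} is a set of discs in $P$ with disjoint interiors. The position of a disc is its center. A \emph{motion} moves the discs continuously, possibly several at a time, so that they always form a configuration. We use two of the variants from~\cite{brocken}.
\begin{description}
\item[Multi-to-multi $2$-DRMP] Given configurations $\mathcal S$ and $\mathcal T$ of discs of two radii, is there a motion from $\mathcal S$ to $\mathcal T$? Discs of equal radius are not distinguished.
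\item[Multi-to-single-in-class $2$-DRMP] Given $\mathcal S$, a target point and one of the two radii, is there a motion from $\mathcal S$ that brings some disc of this radius to the target point?
\end{description}
An instance is \emph{$\Delta$-separated} if any two of its start and target positions are at distance at least $\Delta$.

\subsection{Toggles and shift systems}
Consider an agent walking in a graph. A \emph{locking $2$-toggle} is a pair of directed edges with three states. In the open state, either edge can be traversed forwards. After such a traversal, the only traversal of the pair that is allowed is the reverse one, which restores the open state.

\begin{theorem}[{\cite[Theorem 6]{dhl}}]\label{thm:dhl}
Given a graph whose edges are partitioned into locking $2$-toggles with specified states, and vertices $s$ and $t$, it is \pspace-complete to decide whether the agent can walk from $s$ to $t$.
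\end{theorem}

Our discs will encode the position of the agent as a number. Let $Z=\{0,2,6,8\}$. A \emph{shift system} consists of nonnegative integers $m_j(0),m_j(1)$ for $1\le j\le n$, written in unary, and a vector $x^0\in\{0,1\}^n$. A \emph{state} is a vector $x\in\{0,1\}^n$, and its \emph{position} is
\[
\lambda(x)=7+\sum_j\bigl(m_j(x_j)-m_j(x^0_j)\bigr).
\]
Bit $j$ may be flipped if $\lambda(x)-m_j(x_j)\in Z$. This condition does not depend on $x_j$. A state is \emph{initial} if $\lambda(x)+1\in Z$, and \emph{final} if $\lambda(x)\in Z$. In particular, $x^0$ is initial.

The solver will be free to choose any initial state, so we need the following form of hardness.

\begin{lemma}\label{lem:shift}
It is \pspace-hard to distinguish shift systems in which $x^0$ can reach a final state from those in which no initial state can reach a final state.
\end{lemma}
\begin{proof}
Call a set of directed edges a \emph{toggle} if each edge can be traversed only in its current direction, and every traversal reverses all edges of the set. In an instance of Theorem~\ref{thm:dhl}, subdivide both edges of each locking $2$-toggle. Let the two first halves form one toggle, and let each second half be a toggle of its own (compare~\cite[Section 2.1]{dhl}). Once one path has been entered, the midpoint of the other is inaccessible until this has been undone. Hence reachability is unchanged, and every walk uses each edge in alternating directions.

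Let there be $k$ toggles. Add a path $s_0,\dots,s_k=s$ with new vertices $s_0,\dots,s_{k-1}$. Its $i$th edge joins the $i$th toggle and points to $s_{i-1}$ in the specified state of that toggle. An agent starting at $s_0$ can get to $s$ if all toggles are reversed. Conversely, whatever the states at the start, all toggles are in their specified states when it first arrives at $s$. Later excursions into the new path have no net effect.

We now embed this graph in the integers. A bit $j$ acts on the position $\lambda$ as a toggle with four edges, from $m_j(x_j)+z$ to $m_j(1-x_j)+z$ for $z\in Z$. Give every vertex $v$ a number $h(v)$, and every toggle a bit $j$, such that all numbers $h(v),m_j(0),m_j(1)$ are distinct positive multiples of $100$ of polynomial size. Give the at most three edges of the toggle distinct offsets $z\in\{0,2,8\}$. An edge that points from $v$ to $v'$ when $x_j=0$ is represented by the path
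\[
h(v),\quad m_j(0)+z,\quad m_j(1)+z,\quad h(v').
\]
Each of its two outer steps is provided by a new bit, called a \emph{link}. A link between $p=m_j(\cdot)+z$ and $h=h(\cdot)$ has the values $p-z'$ and $h-z'$, where $z'=8,6,0$ for $z=0,2,8$, respectively. Two more links have the values $7,h(s_0)$ and $8,h(t)$. They are intended to join $7$ to $h(s_0)$ and $8$ to $h(t)$.

Call an integer \emph{live} if it lies on one of these paths or in $Z\cup(Z-1)$. Relative to $m_j(\cdot)$, the three kinds of links have their endpoints at
\[
\{-8,-6,-2,0\},\qquad\{-4,-2,2,4\},\qquad\{8,10,14,16\}.
\]
Each of these sets meets $\{0,2,8\}$ only in the intended point. Likewise, $7$ and $8$ are the only live points of $7+Z$ and $8+Z$. So every unintended edge has two endpoints that are not live.

A sequence of flips from an initial to a final state therefore leads from $7$ to $8$ along intended edges. After contracting the links, it is a walk from $s_0$ to $t$, and the original instance is solvable. Conversely, given a solution, let $x^0$ reverse all toggles and orient each link as required by its first use. Since every edge is used in alternating directions, the links never obstruct the walk.
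\end{proof}

\section{From shift systems to $2$-DRMP}
We assign weights to the two kinds of discs so that each part of the polygon has a capacity in terms of weight. A bit is a dead end that can be filled to capacity in exactly two ways. Changing from one to the other requires almost emptying it, and there is room for this only if everything else is full. Counting the small discs at that moment gives the condition $\lambda(x)-m_j(x_j)\in Z$.

Fix a sufficiently large odd integer $q$, and put
\[
\alpha=q,\qquad \beta=q+2,\qquad \eta=\frac1{5q},\qquad
\eps=\frac{1-\eta}{2}\Bigl(1-\frac{\alpha^2}{\beta^2}\Bigr),\qquad r=1-\eps .
\]
A \emph{small} disc $\sm$ has radius $r$ and weight $\alpha$. A \emph{large} disc $\LL$ has radius $1$ and weight $\beta$. The weights are odd and coprime. All $O(\cdot)$ terms refer to $q\to\infty$ and have absolute constants.

Consider a strip of width $2+2\eta$. The \emph{spacing} of two consecutive discs is the distance between their centers, measured along the strip. It is smallest when the discs touch each other and opposite walls. We chose $\eps$ so that the minimum spacings of equal discs are proportional to their weights:
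\[
2\sqrt{1-\eta^2}=u\beta,\qquad 2\sqrt{r^2-(\eps+\eta)^2}=u\alpha,
\]
where the first equation defines $u$. For unequal discs the minimum spacing is
\[
\sqrt{(1+r)^2-(\eps+2\eta)^2}=u(\alpha+\beta)/2+J,
\]
which defines the cost $J$ of a change of size. Put $p_\LL=1-u\beta/2$ and $p_\sm=r-u\alpha/2$. Then $u=\eps+O(\eps^2)$ and $\eta=\eps/10+O(\eps^2)$. Up to $O(\eps^3)$,
\[
J=0.25\eps^2,\qquad p_\LL=0.005\eps^2,\qquad p_\sm=0.605\eps^2 .
\]
A sequence of discs of total weight $w$ with $k$ changes of size needs a length of at least
\begin{equation}\label{eq:length}
uw+kJ+p_{\rm first}+p_{\rm last}.
\end{equation}

\subsection{Gadgets}\label{sec:gadgets}
The polygon consists of straight \emph{channels} joined by paths of tiles.

\subparagraph{Tiles.}
A \emph{tile} is an axis-parallel $2\times2$ square. Tiles are adjacent if they share a side. The adjacency graph is a forest of maximum degree $3$, no four consecutive tiles are collinear, and non-adjacent tiles meet only at a corner of a common neighbor.

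A channel is attached at a \emph{port}, which is a $2\times2$ square at its end and does not count as a tile. There the path turns by a right angle into a \emph{neck}, a staircase of $q$ tiles. In \emph{port coordinates}, the port is centered at $v_0=(0,0)$, the channel runs downwards, and the tiles of the neck are centered at $v_1=(2,0)$, $v_2=(2,2)$, $v_3=(4,2)$, and so on.

A \emph{gate} is the common side of two adjacent tiles that are not part of a collinear triple, narrowed to $2-\eps$ by a thin spike. Only small discs can pass it. A \emph{junction} is the middle tile of a collinear triple with a third neighbor, its \emph{niche}, which is a leaf tile behind a gate.

In Section~\ref{sec:correct} we assign to each tile a closed set of positions, its \emph{cell}, with the following properties.

\begin{lemma}\label{lem:cells}
Every cell has diameter less than $2r$, and the cells of non-adjacent tiles are disjoint. A center that is in no cell lies in a channel. A large disc cannot reach a cell on the other side of a gate.
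\end{lemma}

From now on, a disc is \emph{in a channel} only if its center is in no cell. A cell holds at most one disc, so its \emph{capacity} is $\beta$, or $\alpha$ for a niche. Discs cannot overtake each other along a path of cells and channels.

A \emph{corridor} is a dead-end channel together with a path of tiles from its port up to and including a junction. A disc belongs to the corridor if it is in one of these parts and in no other cell. Along a motion, this is an open condition. As long as a corridor holds at least $k$ discs, the $k$ discs nearest to its dead end stay the same.

\subparagraph{Racks.}
We write the content of a vertical channel as a word, from bottom to top. A word is \emph{admissible} if it has the form $\LL^a\sm^b\LL^c$ with $a\ge1$, $c\ge3$ and $b\equiv2\pmod\beta$. Let $w_0,w_1$ be admissible words of the same weight $C$. Their \emph{rack} is a channel with a port at the top and a flat floor. Its top four units of length have width $2$. The rest has width $2+2\eta$ and the same axis. Its length is a rational number in $[\ell,\ell+\eps^7]$, where
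\[
\ell=uC+2J+2p_\LL+\kappa,\qquad
\kappa=2+\sqrt{4-\eta^2}-2u\beta=0.0175\eps^2+O(\eps^3).
\]

An \emph{ideal chain} is a packing of an admissible word of weight $C$ in which the bottom disc touches the floor, consecutive discs touch, the top two are on the axis, and the others touch the two walls alternately. Its length is $\ell$. Each word has two ideal chains, according to the wall touched by its bottom disc. The discs in the wide part have heights in
\[
Y=p_\LL+\tfrac u2\mathbb Z+\{0,J,2J\}.
\]
Let $Q_0$ be the ideal chain of $w_0$ that starts on the left, and $Q_1$ that of $w_1$ that starts on the right. On both walls of the wide part, erect a spike of height and width $\eps^5$ at each point with height in $Y$ that is touched by neither $Q_0$ nor $Q_1$. The spike positions are rounded to rationals with error at most $\eps^7$.

\begin{lemma}\label{lem:rack}
The discs in a rack weigh at most $C$. If they weigh $C$ and the first three cells of the neck hold three large discs, then they form the word $w_0$ or $w_1$. The chains $Q_0$ and $Q_1$ can be removed, and hence inserted, one disc at a time.
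\end{lemma}

\subparagraph{The lock.}
Let $A=\alpha\beta$. This is the weight of $q$ large discs, and also of $\beta$ small ones. The \emph{lock} is the channel
\[
[\,1-2u\alpha,\ 1+uA+\eps/5\,]\times[-1,1],
\]
with a port opening downwards at each end, and with one recess in its upper wall. Its left end is at $x=-3+O(\eps)$. To define the recess, let $V=(2-2\sqrt2,1)$. Take the line through $(0,2)$ at distance $1$ from $V$ that is inclined by about $10.7^\circ$ to the vertical. The recess consists of the points with $1\le y\le3$ within distance $1$ of this line. Its opening runs from $V$ to a point with $x<1.21$. To obtain rational vertices, we move the ends of the channel and the sides of the recess outwards by at most $\eps^3$.

A disc of the lock is in the \emph{bay} if its center has $y>2/3$, and in the \emph{lane} otherwise. A disc of the lane with $y=2/3$ is \emph{on the threshold}.

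\begin{lemma}\label{lem:lock}
The lock has the following properties.
\begin{enumerate}
\item[(a)] Its discs weigh at most $A+2\alpha+\beta$. If equality holds, then the bay holds a large disc and the lane holds $q$ large discs and two small ones. These discs fit, with one at $(0,2)$ and the others on the axis.
\item[(b)] If a disc is on the threshold, then the bay is empty, and this disc and the discs of the lane to its right together weigh at most $A+\beta$.
\item[(c)] One can pack $\beta$ small discs into the right end of the lane so that a large disc can still move between $(0,2)$ and the left port.
\end{enumerate}
\end{lemma}

\subparagraph{The polygon.}
Take a shift system and an integer $\Delta\ge2$. The integers $M$ and $b$ are chosen below. We attach the following branches to a tree of tiles.
\begin{itemize}
\item For each bit $j$, a corridor consisting of a rack, $K$ tiles and a junction, where $K$ is a constant. The words of the rack have weight $2\alpha+\beta M$ and differ in their second letter:
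\[
w_0=\LL\,\sm^{2+\beta m_j(0)}\LL^{M-qm_j(0)-1},\qquad
w_1=\LL\LL\,\sm^{2+\beta m_j(1)}\LL^{M-qm_j(1)-2}.
\]
\item For $g\in\{2,6\}$, an \emph{adjuster}, which is the rack of $\LL\,\sm^{2+\beta g}\LL^3$ and $\LL\,\sm^2\LL^{3+qg}$.
\item The \emph{reservoir}, a rack whose two words are both $\LL\,\sm^b\LL^3$.
\item The \emph{depot} and the \emph{siding}, dead-end paths of $M+K$ and $10\beta$ tiles.
\item The lock, attached at its right port.
\end{itemize}
From the left port of the lock, a path of $M+K$ tiles, the \emph{passage}, leads to a gate, the \emph{door}. Beyond the door come one tile $o$ and the junction of one more corridor, whose channel is a plain \emph{tube} of width $2$:
\[
\text{tube --- junction --- }o\text{ --- door --- }
\underbrace{\text{passage --- lock --- tree and other branches}}_{\text{the \emph{interior}}}.
\]
For the layout, let the trunk of the tree meander horizontally, and let each branch run downwards in its own vertical slab of constant width. Keep the slab of the reservoir at distance at least $\Delta$ from the slab of the lock, passage and tube. The result is a simple polygon.

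The \emph{core} consists of the interior tiles outside the bit corridors, their niches, the depot and the passage. Let $H-3$ be the total capacity of the core, the adjusters and the lock. It does not depend on $M$ or $b$. Put $M=q\max_{j,i}m_j(i)+4H$, so that each word of a bit ends with at least $3H$ large discs.

\subparagraph{The discs.}
Let $W$ be the total capacity of the cells, racks and lock of the interior, and put
\[
G=2\alpha+\beta(M+K).
\]
A bit corridor has capacity $G+\beta$, and the passage has capacity $G-2\alpha$.

For a state $x$ and $z\in Z$, let $\Full(x,z)$ be the following configuration of weight $W$. Each interior tile has a disc at its center, small in a niche and large otherwise. Rack $j$ holds $Q_{x_j}$ and the reservoir holds $Q_0$. The adjusters that hold their second word have values $g$ summing to $z$. The lock is filled as in Lemma~\ref{lem:lock}(a), with the small discs on the left. The number of small discs in $\Full(x,z)$ is a constant plus $\beta(\lambda(x)-z)$.

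We derive three configurations of weight $W-G$ from it.
\begin{itemize}
\item In $\Flip_j(x,z)$, corridor $j$ is emptied except for its bottom disc.
\item In $\Fin(x,z)$, the passage is emptied and the two small discs of the lane are removed.
\item $\Init(x,z)$ is $\Fin(x,z)$ with the $q$ large discs of the lane replaced by $\beta$ small ones, packed as in Lemma~\ref{lem:lock}(c).
\end{itemize}
Let $\Init(x^0,8)$ have $N$ small and $N'$ large discs. By counting small discs, the three configurations have these same numbers exactly under the following conditions:
\begin{equation}\label{eq:count}
\Flip_j:\ \lambda(x)=m_j(x_j)+z,\qquad
\Fin:\ \lambda(x)=z,\qquad
\Init:\ \lambda(x)=z-1 .
\end{equation}
The number $N'$ is at least $M$ and does not depend on $b$. Let $b$ be the least integer with $b\ge2\Delta(N'+1)$ and $b\equiv2\pmod\beta$.

In the start configuration $\mathcal S$, the axis of the reservoir carries $N'$ large discs. The axis of the tube carries, starting from its dead end, one large disc, the \emph{piston}, and then $N+M+K+3$ small discs. In both channels consecutive centers are $2\Delta$ apart. To obtain $\mathcal T$, shift all discs by $\Delta$ towards the ports and exchange the piston with the small disc next to it. For the multi-to-single-in-class problem, a large disc has to reach the center of $o$. We make the tube long enough that both instances are $\Delta$-separated.

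\begin{theorem}\label{thm:main}
There are rational numbers $r<1$, arbitrarily close to $1$, with the following property. For every $\Delta$, the multi-to-multi and multi-to-single-in-class $2$-DRMP problems with radii $r$ and $1$ are \pspace-hard for $\Delta$-separated instances in a simple polygon. The reduction takes time polynomial in its input and in $\Delta$.
\end{theorem}

\subsection{Correctness of the gadgets}\label{sec:correct}

\subparagraph{Properties of tiles.}
\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Let $F$ be the set of possible centers of a large disc when the spikes of the gates are ignored. Within the tiles and ports, $F$ consists of the center lines and of one curved triangle inside each right angle that they form. This triangle lies in the convex hull of the apex and the first unit of each leg. There, every center of a small disc is within $2\eps$ of $F$.

We cut $F$ into closed pieces along the sides of the tiles, with two exceptions. First, in the middle tile of a collinear triple, the two opposite cuts are moved inwards by $0.1$. After this, all pieces have diameter less than $1.9$. Second, in a neck, let $\theta=x+y$ in port coordinates. For $0\le j<q$, we move the cut between $v_j$ and $v_{j+1}$ to
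\[
\theta=2j+\delta_j,\qquad \delta_j=\min(1,\,20\eps\cdot2^j).
\]
For $\delta_j=1$ this is the original cut.

In a neck, $F$ lies between the zigzag $v_0v_1v_2\dots$ and the line $x-y=1$. Hence, for $0\le d\le1\le a\le2$,
\begin{equation}\label{eq:corner}
\operatorname{diam}\bigl(F\cap\{2j-a\le\theta\le2j+d\}\bigr)\le\sqrt{a^2+d^2}.
\end{equation}
Indeed, after a similarity of ratio $\sqrt2$, this set lies in the convex hull of $(-a,a)$, $(-a,1)$, $(0,0)$, $(d,d)$ and $(d,1)$. For the piece of $v_j$ we have $a=2-\delta_{j-1}$ and $d=\delta_j$, so $a^2+d^2\le4-30\eps$. Its diameter is thus at most $2-7.5\eps$.

Define the cell of a tile as the closed $2\eps$-neighborhood of its piece. Its diameter is at most $2-3.5\eps<2r$. Pieces of non-adjacent tiles are a constant distance apart, and every center outside the channels is covered. Finally, the center of a large disc stays $\Omega(\sqrt\eps)$ away from a gate.
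\end{proof}

We need one more estimate, which says that discs gain almost nothing by leaning into a neck. Consider the first two discs of a channel, counted from a port, with radii $\rho$ and $\rho'$. Let $s$ be the gap between the first disc and the end wall, and let $y$ be the distance of the second center from the axis. Then the distance of the second center from the end wall is at least
\begin{equation}\label{eq:end}
2\rho+\rho'+s/2-y^2-O(\eps^2).
\end{equation}
To see this, note that the first center is within $t+O(\eps)$ of the axis for some $t\le2/3$ with $t^2\le s/2$. In the port we can take $t=\min(s,1/2)$, because a center outside the cells has $\theta\le O(\eps)$. Below the recess of the lock we can take $t=2/3$, because there $s>1$. Elsewhere $t=0$. The spacing of the two discs is at least
\[
\rho+\rho'-\tfrac13\bigl(t+y+O(\eps)\bigr)^2\ \ge\ \rho+\rho'-t^2-y^2-O(\eps^2),
\]
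which gives~\eqref{eq:end}.

\subparagraph{Correctness of racks.}
\begin{proof}[Proof of Lemma~\ref{lem:rack}]
By~\eqref{eq:length} and~\eqref{eq:end}, discs of weight $w$ need a length of at least $uw-O(\eps^2)$. The rack has length $uC+O(\eps^2)$ and $u\sim\eps$, so the integer $w$ is at most $C$.

Suppose that $w=C$ and that the first three cells hold large discs. We first control the top disc, using port coordinates. If the disc in cell $j$ has $\theta\le2j+d$, then by~\eqref{eq:corner} a large disc just before it has $\theta\le2(j-1)+d^2/3$. In cell $3$ we have $d=O(\eps)$. If the top disc is large, three applications show that it has $\theta\le O(\eps^8)$. It is then at most $s+O(\eps^8)$ from the axis. Compared with a top disc on the axis, it saves at most $O(\eps^8)$ in length.

If the top disc is small, then $s=O(\eps^2)$ by~\eqref{eq:end}, so it is within $O(\eps)$ of $v_0$. The disc in cell $1$ is then within $O(\eps)$ of $v_1$ and has $x\le2$. So the top disc is at most $\eps+O(\eps^2)<\eps+\eta$ from the axis. In both cases~\eqref{eq:length} applies, up to $O(\eps^8)$.

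The length of the rack exceeds $uC$ by less than $0.53\eps^2$. Since $\beta\nmid C$, there is a small disc. As $p_\sm>0.6\eps^2$, both end discs are large. As $4J>0.9\eps^2$, there are exactly two changes of size. So the word is $\LL^a\sm^{b'}\LL^c$, and its weight gives $b'\equiv2\pmod\beta$.

The second disc from the top lies in the narrow part. If $c\le2$, the two discs at the upper change of size therefore differ laterally by at most $\eps+\eta$, rather than $\eps+2\eta$. This costs more than $0.05\eps^2>\kappa$, which is impossible. Thus $c\ge3$, and the narrow part adds $\kappa$ to the top two spacings. The remaining slack is $O(\eps^7)$. A lateral deviation $d$ from the alternating pattern costs $\Omega(\eta d)$ in length, so all discs in the wide part are within $O(\eps^6)$ of their positions in some ideal chain $Q$.

The spikes have height $\eps^5$. Hence every point at which $Q$ touches a wall of the wide part is also touched by $Q_0$ or $Q_1$. In an ideal chain, a disc of weight $w'$ in this part has height
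\[
p_\LL+u(w''+w'/2)+kJ,
\]
where $w''$ is the weight below it and $k$ is the number of changes up to it. This height determines $k$, hence the size of the disc, and hence $w''$. Both weights are odd, so it also determines the parity of the number of discs below. Consequently, ideal chains that start on different walls have no contact point in common. Let $Q_i$ start on the same wall as $Q$. Then every disc of $Q$ in the wide part belongs to $Q_i$, and $Q=Q_i$ because the weights agree.

It remains to dismantle $Q_i$. Its top two discs can leave along the axis. Distinct elements of $Y$ differ by at least $J$, and $J^2\gg\eps^5$. So the topmost remaining disc can rise by $J/2$ without meeting a spike. It can then move $2\eps^5$ away from the wall, rise by $\eps$, move to the axis and leave.
\end{proof}

\subparagraph{Correctness of the lock.}
\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Every center with $y\ge2/3$ lies within $O(\eps)$ of the triangle $T$ with vertices $(0,2)$, $(0.1,2/3)$ and $(0.3,2/3)$. So there is at most one such disc.

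Away from the ports and the recess, the lane has width $2$. There the minimum spacing is $2=u\beta+0.01\eps^2+O(\eps^3)$ for large discs, and $2\sqrt{1-2\eps}=u\alpha+0.21\eps^2+O(\eps^3)$ for small discs. For unequal discs it is at least the average of these. Therefore, up to $O(\eps^2)$, a row of $q$ large discs needs a length of $uA+0.02\eps$, and a row of $\beta$ small discs needs $uA+0.42\eps$. The lane has length $u(A+2\alpha)+0.2\eps$.

(a) At most two centers of the lane lie below the opening of the recess. They shorten at most three spacings, by at most $4/9+O(\eps)$ each; for the first spacing we use~\eqref{eq:end}. The total gain is less than $u\beta$. So if the bay is empty, the weight is less than $A+2\alpha+\beta$.

Now let the bay be occupied, and let the lane hold weight at least $A+2\alpha$. Let $(x_i,y_i)$ be the $i$th center of the lane from the left. By~\eqref{eq:end}, $x_2\ge-y_2^2-O(\eps)>-0.45$. Hence $x_3>1.4$, which is to the right of the opening. The discs from the third on weigh at least $A-4$, so $x_3\le2+O(\eps)$. It follows that $|x_2|\le y_2^2+O(\eps)$.

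Because the bay is occupied, some vertex of $T$ is at distance at least $2-O(\eps)$ from $(x_2,y_2)$. This vertex can only be $(0,2)$. For $y_2\ge0$ we obtain $4y_2-y_2^2\le y_2^4+O(\eps)$, so $y_2=O(\eps)$. The recess and the ports thus save only $O(\eps^2)$ in length, and the lane holds weight exactly $A+2\alpha$.

This weight is attained only by $q$ large and two small discs, or by $\beta+2$ small discs. The second option does not fit, as $0.42>0.2$. The first fits on the axis, as $0.02<0.2$.

(b) Let the disc on the threshold have radius $1-e'$, and let the next disc to its right have radius $1-e$, where $e,e'\in\{0,\eps\}$. The former avoids $V$. So the latter is to the right of the opening and has $|y|\le e$. Its center satisfies
\begin{align*}
x&\ge2-2\sqrt2+\sqrt{(1-e')^2-1/9}+\sqrt{(2-e-e')^2-(2/3+e)^2}-O(\eps^3)\\
 &=2-\tfrac{3}{\sqrt2}\,e'-\sqrt2\,e-O(\eps^2).
\end{align*}
The weight $w$ of the discs to the right of the threshold disc therefore satisfies
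\[
uw\le uA+\bigl(0.2+\sqrt2-1\bigr)\eps+\tfrac{3}{\sqrt2}\,e'+O(\eps^2)<uA+0.62\eps+2.13e'.
\]
So $w\le A$ if the threshold disc is large, and $w\le A+2$ if it is small. In both cases the total is at most $A+\beta$.

(c) Pack the small discs in a zigzag, with the rightmost on the axis and the leftmost against the lower wall. The leftmost center is $(2-1.22\eps+O(\eps^2),-\eps)$. Its distance from $V$ exceeds $3-0.82\eps>2+r$. A large disc can thus slide down the recess, roll around $V$ to the axis, and continue to the left.
\end{proof}

\subsection{Reduction}\label{sec:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The radius $r$ is rational and tends to $1$ as $q$ grows. For fixed $q$, the instances can be constructed in time polynomial in $\Delta$ and the size of the shift system. By Lemma~\ref{lem:shift}, it suffices to prove two statements. If $x^0$ can reach a final state, then both instances are solvable. If either instance is solvable, then some initial state can reach a final state.

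\medskip\noindent\textbf{From flips to a motion.}
We move one disc at a time, and use that motions are reversible. A disc can travel through vacant tiles regardless of discs at the centers of other tiles. It can also travel along the axis of the lane below a disc at $(0,2)$. While the core is full, two operations are available.
\begin{itemize}
\item A \emph{pull} delivers a large disc to the vacant junction of a bit, or to the right port of the lock. It advances by one tile all discs on the path that leads there from the deepest occupied tile of the depot.
\item A \emph{fetch} delivers the topmost small disc of the reservoir to the vacant niche of a bit, or to the bay. The at most $H$ large discs in the way are parked in the corridor of the bit, or in the passage, and are put back afterwards.
\end{itemize}
Once the depot has lost at least $H$ discs, we can also \emph{clear} the core. We push the discs of the depot to its dead end. We then move into it the discs of the core, nearest first, and the top three discs of the reservoir. Finally we empty the adjusters and the lock. Their large discs go to the depot. Their at most $10\beta$ small discs go to the reservoir until it holds $b$ small discs, and after that to the dead end of the siding.

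Let $\Rest(x)$ be the cleared configuration of $N$ small and $N'$ large discs in which the passage is full, and the bit corridors and their niches are filled according to $x$. It is determined by $x$. We claim that each of the configurations in~\eqref{eq:count}, if it satisfies its condition, can be moved to $\Rest(x)$.

From $\Flip_j(x,z)$, fill corridor $j$ from the bottom up according to $x_j$. Obtain each large disc by a pull. Take each small disc from the niche, and refill the niche by a fetch. There is room for parking because at least $3H$ large discs are still to come. Then clear the core.

From $\Fin(x,z)$, fill the passage with the large discs of the lane and with pulled discs. Then clear the core.

From $\Init(x,z)$, move the disc of the bay to the far end of the passage by Lemma~\ref{lem:lock}(c). Then repeat the following $H$ times: park the $\beta$ small discs in the passage, pull a large disc and put it in the bay, repack the small discs, and move the large disc into the passage. Now clear the core, and fill the rest of the passage from the depot. This proves the claim.

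A legal flip of bit $j$ from $x$ to $x'$ can thus be simulated. For the appropriate $z$, the configurations $\Flip_j(x,z)$ and $\Flip_j(x',z)$ differ only in the wall touched by the single disc in rack $j$. So $\Rest(x)$ can be moved to $\Rest(x')$. Hence $\Init(x^0,8)$ can be moved to some $\Fin(x,z)$, while the piston and the other $M+K+3$ small discs wait in the tube.

Next we connect $\Init(x^0,8)$ to $\mathcal S$. Send the small discs of the lane into the tube, and move the disc of the bay to the right end of the lane. Fetch the small discs of the reservoir to the bay one by one, and send each into the tube. The reservoir now has room for all $N'$ large discs. Move those of the core and the lane there. Then empty the other branches, sending large discs to the reservoir and small discs to the tube. Spreading the discs out gives $\mathcal S$.

We can therefore get from $\mathcal S$ to $\Fin(x,z)$. Now move two of the waiting small discs into the lane, $M+K$ into the passage, and the last one into the niche next to $o$. The piston can then advance to the center of $o$, which solves the multi-to-single-in-class instance.

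To reach $\mathcal T$, send the disc of that niche to the dead end of the tube, followed by the piston and the other waiting discs. Reverse the motion in the interior and unload it as above.

\medskip\noindent\textbf{From a motion to flips.}
Take a motion that solves either instance. No large disc passes the door, and the piston is the deepest disc in the corridor of the tube as long as this corridor is nonempty. So the corridor is empty at some time $t_1$.

Order the discs of the passage, the lane and the right neck of the lock, starting at the door. Call a small disc \emph{outer} if
\begin{itemize}
\item it is in no cell or channel of the interior, or
\item it is in the passage, or in the lane but not on the threshold, and no large disc precedes it.
\end{itemize}
All other discs of the interior are \emph{inner}. These always include $N'$ large discs. Let $\nu(t)$ be the number of inner small discs at time $t$. A disc that is outer at some time is outer at all nearby times, so each set $\{t:\nu(t)\ge k\}$ is closed. Call $t$ \emph{critical} if some small disc is inner at $t$ but outer at times arbitrarily close to $t$.

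We will use the following argument three times. If the discs in some collection of cells and channels weigh as much as its total capacity, then every part is filled to capacity and no disc is counted twice. Lemmas~\ref{lem:rack} and~\ref{lem:lock}(a) then determine the contents of the parts, up to the choice of a word in each rack.

\smallskip\noindent\emph{Step 1: at a critical time $\nu\le N$, and if $\nu=N$, the racks encode an initial state.}
Let $\sigma$ be a disc that makes the time critical. It is in the passage, in the lane or in the first cell of the right neck. Any large disc that precedes it is on the threshold, since otherwise it would precede $\sigma$ at all nearby times. As $\sigma$ is inner, it is not in the passage. Hence the passage has no large disc, and thus no inner disc.

If no disc is on the threshold, then $\sigma$ is in the right neck and the lane has no inner disc. The inner discs of the lock then weigh at most $\beta$. If some disc is on the threshold, then $\sigma$ is this disc or comes after it. All discs of the lane to its left are then outer, and by Lemma~\ref{lem:lock}(b) the inner discs of the lock weigh at most $A+\beta$. In both cases, all inner discs together weigh at most $W-G$. This means $\nu\le N$.

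Suppose that $\nu=N$. Then the inner discs of the lock weigh $A+\beta$, and everything beyond the lock is full. The inner discs of the lock are not all large, since otherwise $q$ large discs off the threshold would precede $\sigma$. The only other way to obtain the weight $A+\beta$ is with one large and $\beta$ small discs. The inner discs are thus distributed as in some $\Init(x,z)$, and $x$ is initial by~\eqref{eq:count}.

Now $\nu(0)=0$, and a first time with $\nu>N$ would be critical. So $\nu\le N$ throughout the motion.

\smallskip\noindent\emph{Step 2: at time $t_1$ we have $\nu=N$, and the racks encode a final state.}
The piston is in the cell of $o$. So at most one small disc, the one in the niche, is outside the interior. Since $\nu\le N$, the interior contains at least $M+K+2$ outer discs, and at least two of them are in the lane. Hence no large disc is in the passage.

The rest of the interior thus holds $N'$ large discs and at least $N+2$ small ones. They weigh at least $W-G+2\alpha$, which is its capacity. So it is full, it holds exactly $N+2$ small discs, and exactly two of them are in the lane. Therefore $\nu(t_1)=N$ and the inner discs are distributed as in some $\Fin(x,z)$. By~\eqref{eq:count}, $x$ is final.

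\smallskip\noindent\emph{Step 3: the final state is reached from an initial state by legal flips.}
Let $t_0$ be minimal such that $\nu=N$ on $[t_0,t_1]$. Then $t_0$ is critical, so the racks encode an initial state at $t_0$. Throughout $[t_0,t_1]$ the inner discs weigh $W-G$.

Let $E_j\subseteq[t_0,t_1]$ be the closed set of times at which corridor $j$ holds at most one disc. Outside $E_j$, put $x_j=0$ if the second disc from the bottom is small, and $x_j=1$ if it is large. This value is locally constant, and it identifies the word whenever the rack holds $w_0$ or $w_1$.

At a time in $E_j$, the inner discs outside corridor $j$ weigh at least $W-G-\beta$. This is the capacity of the rest of the interior. So the rest is full, and the inner discs are distributed as in some $\Flip_j(x,z)$. By~\eqref{eq:count}, the current values of the other bits allow bit $j$ to be flipped.

This also shows that the compact sets $E_j$ are pairwise disjoint. None of them contains $t_0$ or $t_1$. We can therefore cut $[t_0,t_1]$, at times outside these sets, into finitely many intervals that each meet at most one $E_j$. Across such an interval only $x_j$ can change, and if it does, the change is a legal flip. Hence an initial state can reach a final state.
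\end{proof}

\subparagraph{Remark.}
In our multi-to-multi instances, each class of discs could reach its targets by sliding along the axes if the other class were absent. The hardness comes entirely from the exchange of one large disc with one small disc.

\section{Conclusion}
In a simple polygon, a separation of $4$ makes motion planning for unlabeled unit discs polynomial~\cite{adler}. With a second, almost equal radius, the problem can be \pspace-hard under any separation.

Our proof needs the two radii to be close to each other and to be different. We do not know whether the same result holds for the radii $1/2$ and $1$ of~\cite{brocken}, or for congruent discs of two colors.

\begin{thebibliography}{9}
\bibitem{abrahamsen} M.~Abrahamsen, K.~Buchin, M.~Buchin, L.~Kleist, M.~L\"offler, L.~Schlipf, A.~Schulz, and J.~Stade. Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings. In \emph{Proc.\ SoCG}, 2025. arXiv:2412.21017.
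\bibitem{adler} A.~Adler, M.~de Berg, D.~Halperin, and K.~Solovey. Efficient multi-robot motion planning for unlabeled discs in simple polygons. \emph{IEEE Trans.\ Autom.\ Sci.\ Eng.}, 12(4), 2015. arXiv:1312.1038.
\bibitem{banyassady} B.~Banyassady, M.~de Berg, K.~Bringmann, K.~Buchin, H.~Fernau, D.~Halperin, I.~Kostitsyna, Y.~Okamoto, and S.~Slot. Unlabeled multi-robot motion planning with tighter separation bounds. In \emph{Proc.\ SoCG}, 2022. arXiv:2205.07777.
\bibitem{brocken} T.~Brocken, G.~W. van der Heijden, I.~Kostitsyna, L.~E. Lo-Wong, and R.~J.~A. Surtel. Multi-robot motion planning of $k$-colored discs is PSPACE-hard. In \emph{Proc.\ 10th FUN}, LIPIcs 157, article 15, 2020. arXiv:2004.12144.
\bibitem{dhl} E.~D. Demaine, D.~H. Hendrickson, and J.~Lynch. Toward a general complexity theory of motion planning: Characterizing which gadgets make games hard. In \emph{Proc.\ ITCS}, 62:1--62:42, 2020. arXiv:1812.03592.
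\bibitem{farhana} T.~Farhana, O.~Filtser, and S.~Goldshtein. Unlabeled multi-robot motion planning with improved separation trade-offs. arXiv:2603.19502, 2026. Shorter version in \emph{Proc.\ SoCG}, 2026.
\bibitem{solovey} K.~Solovey, J.~Yu, O.~Zamir, and D.~Halperin. Motion planning for unlabeled discs with optimality guarantees. In \emph{Robotics: Science and Systems}, 2015. arXiv:1504.05218.
\bibitem{spirakis} P.~Spirakis and C.~K. Yap. Strong NP-hardness of moving many discs. \emph{Inform.\ Process.\ Lett.}, 19(1):55--59, 1984.
\end{thebibliography}
\end{document}
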